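# NORM-FREE MUON: OPTIMAL RATES IN EVERY UNITARILY INVARIANT NORM

Claude

*Autonomous unpublished manuscript*

## Abstract

A Muon-type optimizer is specified by a matrix norm and a radius. Distance-Free Muon learns the radius after the norm has been chosen. We show that the norm need not be chosen either. We determine, up to logarithmic factors, the minimax rate of smooth stochastic star-convex optimization over large matrices, for every unitarily invariant norm and every bound on the singular values of the solution. The rate is given by an explicit formula. One method, Norm-Free Muon, attains it in all these norms simultaneously, with its last iterate. The method receives a target accuracy, a noise bound, and a crude range for the distance. It does not receive the norm, the smoothness constant, or the spectrum of the solution. The matching lower bound holds for convex objectives and for randomized algorithms that know all three. In the spectral norm with exact gradients, the optimal error after $T$ steps is $L/T^2$ times the sum of the $T$ largest squared singular values of the solution. This can be polynomially smaller than the guarantees of tuned Muon and of accelerated mirror descent in every Schatten norm.

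## 1 Introduction

Muon takes its direction from a linear minimization oracle (LMO) for the spectral-norm ball (Jordan et al., 2024; Pethick et al., 2025). Under star-convexity, Kovalev (2025) obtains a $\widetilde O(T^{-1/3})$ stochastic rate when the distance to a minimizer is supplied. *Distance-Aware Muon* (Anonymous, 2027) removes that input. Its Distance-Free Muon method uses the update

$$x_{t+1}=(1-\beta)x_t+\beta(c+R_tS_t),\tag{1}$$

where $c$ is a reference point, $S_t$ is the LMO direction, and the radius $R_t$ is learned online.

The norm remains an input. It fixes the singular values of $S_t$, and a poor choice can worsen the guarantee by a power of the matrix size. This leads to our question:

> *Can one method, without being told the norm, converge as fast as the best algorithm that knows the norm, the smoothness constant, and the spectrum of the solution?*

**Why the whole spectrum?** The analysis of (1) compares $x^\star$ with a point at the same distance from $c$ along the LMO direction. By von Neumann's trace inequality, the same comparison works with a matrix that has the singular vectors of the negative gradient and the singular values of $x^\star-c$. This matrix has the correct size in every unitarily invariant norm at once. Its spectrum is described, up to logarithmic factors, by one radius for each rank $1,2,4,\dots$. Choosing a norm therefore reduces to choosing logarithmically many radii.

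**The optimal rate.** Let $D_1\ge\dots\ge D_n$ bound the singular values of $x^\star-c$. Let $\varphi(b)$ be the norm of a matrix with $b$ singular values equal to one and the others zero. For smoothness $L$ and noise level $\sigma$, define

$$\mathfrak R_T=\frac{L\,\Gamma_T}{T^2}+\max_{k\le n}\min\Big\{LD_k^2\varphi(k)^2,\ \sigma D_k\sqrt{k/T}\Big\},\qquad \Gamma_T=\max_{q\le T,\ qb\le n}q\,D_{qb}^2\,\varphi(b)^2,\tag{2}$$

where $k,q,b$ are positive integers.

**Contributions.**

1. **One method for all norms.** Norm-Free Muon reaches accuracy $\widetilde O(\mathfrak R_T)$ in $T$ rounds, simultaneously for every unitarily invariant norm (Theorem 3.1).
2. **A matching lower bound for each norm and spectrum.** In high dimension, no randomized algorithm improves on $\mathfrak R_T$ by more than a logarithm (Theorem 4.1). Knowing the geometry is therefore worth only logarithmic factors.
3. **Faster rates even when the norm is known.** For a spectrum with one spike and a flat bulk, the spectral-norm rate is $T^{-2}$. The best tuned Schatten-norm guarantee on that example is $T^{-3/2}$ (Section 5).

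Table 1: Closest guarantees, with logarithms omitted and $D=\|x^\star-c\|$.

| Method | Norm input | Other problem inputs | Exact gradients | Stochastic gradients |
|---|---|---|---|---|
| Known-distance Muon (Kovalev, 2025) | Yes | $L,D,\sigma$ | $LD^2/T$ | $T^{-1/3}$ |
| Distance-Free Muon (Anonymous, 2027) | Yes | $L$ | $LD^2/T$ | $T^{-1/3}$ |
| Norm-Free Muon | **No** | $\sigma$, accuracy, range for $D_1$ | $L\Gamma_T/T^2\le LD^2/T$ | $\mathfrak R_T=O(T^{-1/2})$ |

The first two rows hold in expectation and for arbitrary norms. The last holds with constant probability, and on non-convex objectives it also uses loss differences.

## 2 Problem Setup and Oracle Information

We minimize a differentiable function $f$ on $\mathbb R^{d\times n}$, where $d\ge n$. The singular values of $x$ are $s_1(x)\ge\dots\ge s_n(x)$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, and Schatten norms. A norm is *unitarily invariant* if $\|UxV\|=\|x\|$ for all orthogonal $U,V$. Its dual is $\|\cdot\|_*$.

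Ky Fan's theorem states that $\|x\|\le\|y\|$ whenever $\sum_{i\le k}s_i(x)\le\sum_{i\le k}s_i(y)$ for all $k$ (Bhatia, 1997). Let $\mathbb D$ be the set of powers of two in $[1,n]$. Then, for each $b\le n$,

$$\frac{\varphi(b)}{b}\sum_{i\le b}s_i(x)\ \le\ \|x\|\ \le\ \sum_{k\in\mathbb D}s_k(x)\varphi(k).\tag{3}$$

The left inequality is an instance of Ky Fan's theorem. The right one follows by splitting the SVD into the index ranges $[k,2k)$. The triangle inequality also gives $\|x\|\le\varphi(1)\|x\|_{S_1}$, and $\varphi(b)\le(b/k)\varphi(k)$ when $k$ divides $b$.

**Assumption 2.1 (Smoothness in an unknown norm).** For some unitarily invariant norm and some $L>0$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 2.2 (Star-convexity and spectral profile).** There is a minimizer $x^\star$ such that $f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle$ for all $x$. The numbers $D_1\ge\dots\ge D_n\ge0$ satisfy $s_i(x^\star-c)\le D_i$ and $D_1>0$.

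**Assumption 2.3 (Stochastic oracle).** Each call uses a fresh sample and is of one of two kinds. Conditionally on the past:

- a *gradient* $g(x)$ has mean $\nabla f(x)$ and satisfies $\mathbb E\|g(x)-\nabla f(x)\|_F^2\le\sigma^2$;
- a *probe* $P(x,u)$ has mean $f(x+u)-f(x)$ and variance at most $\sigma^2\|u\|_F^2$.

When $g=\nabla F(\cdot\,;\xi)$ for a continuously differentiable sample loss $F$, the difference $F(x+u;\xi)-F(x;\xi)$ is a probe. Its variance bound follows by integrating the gradient noise along the segment. Convex objectives will not require probes.

**Several layers.** A tuple of weight matrices is a block-diagonal matrix. Projection onto the diagonal blocks is an average of maps $x\mapsto UxV$ with diagonal sign matrices, so it contracts every unitarily invariant norm. Composing $f$ with this projection preserves all three assumptions. In particular, the product spectral norm of Anonymous (2027) is covered.

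**Information available to the method.** The inputs are $c$, a horizon $T$, an accuracy $\varepsilon$, the bound $\sigma$, and positive numbers $r_-\le D_1\le r_+$. The ratio $r_+/r_-$ enters the guarantee only through its logarithm.

## 3 Norm-Free Muon under Star-Convexity

### 3.1 From an unknown norm to a family of radii

Set

$$\Lambda=\Big\lceil\log_2\frac{4nTr_+}{r_-}\Big\rceil,\qquad N=\Lambda^2,\qquad \lambda=\frac{\varepsilon T^2}{2^{18}\Lambda^5},\qquad \kappa=\frac{\Lambda^3\lambda}{\sqrt T}.\tag{4}$$

A *candidate* is a pair $j=(k_j,R_j)$ such that

$$k_j\in\mathbb D,\qquad R_j\in\{2^{-i}r_+:0\le i<\Lambda\},\qquad \sigma R_j\sqrt{k_j}\le\frac{\lambda}{32\,T^{3/2}}.\tag{5}$$

There are at most $N$ candidates. With $p=1+1/\Lambda$, define

$$\mathcal B_k=\{S:\|S\|_{\rm op}\le1,\ \|S\|_{S_1}\le k\},$$

$$\psi_k(S)=\frac{\|S\|_F^2}{2k}+\frac{2\Lambda\|S\|_{S_p}^2}{k^2},\qquad |S|_k^2=\frac{\|S\|_F^2}{k}+\frac{\|S\|_{S_1}^2}{k^2}.$$

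Given a momentum matrix $m$, candidate $j$ proposes the direction

$$S_j(m)=\operatorname*{arg\,min}_{S\in\mathcal B_{k_j}}\big\{R_j\langle m,S\rangle+\lambda\psi_{k_j}(S)\big\}.\tag{6}$$

Without the regularizer, this is the Muon direction truncated to rank $k_j$. By von Neumann's inequality, each $S_j(m)$ shares its singular vectors with $-m$. One SVD thus reduces all instances of (6) to convex problems in $n$ variables.

The regularizers do not involve the unknown norm. They nevertheless control it: for $k\in\mathbb D$ and $\|\delta\|_{\rm op}\le2$, Lemma A.1 shows that

$$D_k^2\|\delta\|^2\le6\Lambda^2\Gamma_T\big(|\delta|_k^2+1/T\big).\tag{7}$$

A candidate with $R_j\approx D_{k_j}$ therefore passes a curvature test stated only in terms of $|\cdot|_{k_j}$. The method starts with all candidates, adds their proposals, and deletes those that fail the test.

Let $\widehat P(y,u)$ be the median of $32\Lambda+1$ probes. Let $\widehat Q(y,u)$ be the median of the same number of fresh values $\langle g(y),u\rangle$.

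**Algorithm 1** Norm-Free Muon

Start with $x=c$, $m=0$, $W=1$, and the set $\mathcal A$ of all candidates. Perform the following round $T$ times, then return $x$.

1. Set $z=c+\sum_{j\in\mathcal A}R_jS_j(m)$.
2. Obtain $v\in(0,1)$ from Algorithm 2. Set $\beta=v/\sqrt W$ and $y=(1-\beta)x+\beta z$.
3. Set $a=\sqrt W(1-v)/(1-\beta)$ and $W^+=W+a/2$. Draw $G=g(y)$ and set $m^+=m+aG$.
4. For each $j\in\mathcal A$, set
$$\delta_j=S_j(m^+)-S_j(m),\qquad u_j=\frac{NaR_j}{W^+}\delta_j,\qquad \tau_j=\frac{N\lambda}{32W^+}\Big(|\delta_j|_{k_j}^2+\frac1T\Big),$$
and compute $\widehat P_j=\widehat P(y,u_j)$ and $\widehat Q_j=\widehat Q(y,u_j)$.
5. If $\widehat P_j-\widehat Q_j>3\tau_j$ for some $j$, delete all such $j$ from $\mathcal A$. The round is *discarded*, and $x,m,W$ do not change.
6. Otherwise the round is *kept*. If some $\widehat P_j+\tau_j$ is negative, set $x=y+u_j$ for the $j$ that minimizes it. If none is negative, set $x=y$. Then set $m=m^+$ and $W=W^+$.

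Step 2 has the form (1), with a sum of radius–direction pairs in place of one. Acceleration without convexity needs a search for $\beta$. The next procedure follows its estimates when they are decisive and tosses a coin otherwise. Its errors then cancel across rounds.

**Algorithm 2** Randomized bisection

Start with $I=[0,1]$. Repeat the following $8\Lambda$ times, then return the midpoint of $I$.

1. Write $I=[v-w,v+w]$. Set $y=x+v(z-x)/\sqrt W$ and $h=w(z-x)/\sqrt W$.
2. Compute $\widehat\chi=\frac{W}{2w}\big[(1-v-w)\widehat P(y,h)+(1-v+w)\widehat P(y,-h)\big]$ and toss a fair coin $\omega\in\{\pm1\}$.
3. If $|\widehat\chi|>2\kappa$, the step is *forced* and uses the sign of $\widehat\chi$. Otherwise it uses $\omega$. Keep the right half of $I$ for $+1$ and the left half for $-1$.

### 3.2 Last-iterate guarantee

**Theorem 3.1 (Norm-free convergence).** *Let $C=2^{28}$. Algorithm 1 makes $O(\Lambda^3T)$ oracle calls. Suppose that Assumptions 2.1–2.3 hold for some norm, constant $L$, and profile with $r_-\le D_1\le r_+$, and that*

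$$T\ge C\Lambda^4,\qquad \varepsilon\ge C\Lambda^9\,\mathfrak R_T.\tag{8}$$

*Then the last iterate satisfies $f(x)-f(x^\star)\le\varepsilon$ with probability at least $3/4$.*

*If $f$ is convex, the same conclusion holds using only stochastic gradients: take $v=1/2$ in every round and replace each probe by $\langle g(y+u),u\rangle$.*

The algorithm does not depend on the norm, so (8) may be checked in whichever norm is best for $f$. The horizon need not be tuned either. Running $T=1,2,4,\dots$ in turn at most doubles the bound on the number of calls needed to complete a given run. With exact oracles, the accuracy input can also be removed.

**Corollary 3.2 (Exact oracles).** *Let $\sigma=0$ and $T\ge C\Lambda^4$. A method whose only inputs are $c,T,r_-,r_+$ makes $O(\Lambda^4T)$ calls and, with probability at least $3/4$, has error at most $2C\Lambda^9L\Gamma_T/T^2$.*

**From surviving candidates to convergence.** Split $x^\star-c$ into dyadic spectral blocks, and omit those too small to affect the error. Each remaining block has a candidate of about the right radius, which survives by (7). The other candidates are compared with zero. While they pass their tests, each costs only $O(\lambda)$ over the whole run. Since $W$ grows quadratically, the final error is $\widetilde O(\lambda/T^2)$. Appendix A gives the proof.

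## 4 A Matching Lower Bound

For the lower bound, a call may reveal the value and gradient of a fresh sample loss at two points. This includes both kinds of call in Assumption 2.3.

**Theorem 4.1 (Lower bound for each norm and spectrum).** *There are universal constants $c_1,C_1>0$ with the following property. Let $d\ge\max\{n,C_1T^{13}\}$. Fix a unitarily invariant norm on $\mathbb R^{d\times n}$, a profile $(D_i)$, and values of $L$ and $\sigma$. For every randomized algorithm making $T$ calls, there is a convex instance satisfying Assumptions 2.1–2.3 on which its error is at least*

$$c_1\,\mathfrak R_T/\log(2T)$$

*with probability at least $0.3$. The algorithm may depend on the norm, the profile, $L$, and $\sigma$.*

The proof is in Appendix B. It covers square matrices and full-rank profiles.

**Corollary 4.2 (Minimax rate).** *For $d\ge\max\{n,C_1T^{13}\}$, the smallest error that $T$ calls can guarantee with probability $3/4$ equals $\mathfrak R_T$ up to a factor polylogarithmic in $2nT$. This holds for both the convex and the star-convex class.*

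## 5 Rates in Specific Geometries

In this section $c=0$ and $D_i=s_i(x^\star)$.

**Arbitrary unitarily invariant norms.** We have $D_b\varphi(b)\le\|x^\star\|$ by (3), and $D_k\sqrt k\le\|x^\star\|_F$. Hence

$$\mathfrak R_T\le\frac{L\|x^\star\|^2}{T}+\frac{\sigma\|x^\star\|_F}{\sqrt T}.$$

Norm-Free Muon thus matches the exact-gradient rate of a tuned LMO method in the best norm. The noise term in this bound is the same for all norms.

**Schatten norms.** Here $\varphi(b)=b^{1/p}$ and $D_k\le k^{-1/p}\|x^\star\|_{S_p}$. The first term of (2) is at most $L\|x^\star\|_{S_p}^2/T^{\min\{2,\,1+2/p\}}$. One run recovers these classical accelerated rates for all $p\in[1,\infty]$.

**The spectral norm.** Here $\varphi\equiv1$, so $\Gamma_T=\max_{q\le\min\{T,n\}}qD_q^2$. This is within a factor $1+\ln T$ of $\sum_{q\le\min\{T,n\}}D_q^2$. Up to logarithms, Muon's rate $LD_1^2/T$ is optimal exactly when about $T$ singular values of the solution are comparable with the largest.

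For example, take $n=T^2$, $D_1=1$, and $D_i=T^{-1/2}$ for $i\ge2$. The optimal exact-gradient rate is $L/T^2$. Muon and Euclidean acceleration both guarantee $L/T$. For $p\ge2$, the Schatten-$p$ guarantee is at least

$$L\max\{T^{-1-2/p},\,T^{2/p-2}\}\ge LT^{-3/2},$$

and choosing $p<2$ is no better than $p=2$.

**Mixed curvature.** Let $k=\sqrt n$. Suppose $f=f_1+f_2$, where $f_1$ is $1$-smooth in the spectral norm and $f_2$ is $(1/k)$-smooth in the Frobenius norm. Let $x^\star$ have rank $k$ and unit nonzero singular values. Then $f$ is $1$-smooth in the norm $(\|x\|_{\rm op}^2+\|x\|_F^2/k)^{1/2}$, and our exact-gradient rate is $\widetilde O(1/T)$.

The Schatten smoothness constant $L_p$ implied by these assumptions satisfies $L_p\|x^\star\|_{S_p}^2\ge\max\{k^{2/p},k^{1-2/p}\}\ge n^{1/4}$. Searching over $p$ therefore leaves a polynomial dimension factor in the guarantee.

## 6 Related Work

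**Muon and the choice of norm.** Kravatskiy et al. (2025) study LMO methods built from Ky Fan norms. Massena et al. (2026) select a Schatten exponent from a one-step regression model, and Shumaylov et al. (2026) compare update spectra empirically. Pethick et al. (2026) describe Muon and spectral clipping through dual averaging, the framework of (6). Jiang et al. (2026) develop adaptive preconditioning on the spectral ball. Kovalev (2026) accelerates that method under smoothness in a fixed weighted Euclidean norm. We know of no earlier guarantee that is optimal in an unknown unitarily invariant norm.

**Adaptation and online learning.** Our starting point is the comparison along an LMO ray in Anonymous (2027). Adding the outputs of learners that have small regret against zero is due to Cutkosky (2019). A curvature test with accuracy-dependent slack appears in Nesterov's universal method (2015). Kunstner et al. (2023) use failed descent tests to eliminate diagonal preconditioners, losing a factor of order the square root of the dimension. In our setting, (7) reduces the search to polylogarithmically many candidates.

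**Acceleration and oracle complexity.** Algorithm 2 is a stochastic version of the coupling search of Hinder et al. (2020). Wang & Wibisono (2023) replace that search by randomization when smoothness is known. Guzmán & Nemirovski (2015) prove lower bounds for $\ell_p$ and Schatten balls. Our hard function uses their local smoothing, with random hidden directions as in Diakonikolas & Guzmán (2020). The two-parameter embedding adapts it to an arbitrary norm and spectrum.

For vectors, Martínez-Rubio et al. (2026) obtain a $T^{-3}$ rate for Euclidean-smooth objectives on an $\ell_1$ ball. Theorem 4.1 excludes rates faster than $T^{-2}$ for large matrices, since $\Gamma_T\ge D_1^2\varphi(1)^2$.

## 7 Conclusion and Limitations

The difficulty of smooth matrix optimization is determined, up to logarithms, by $L$, $\sigma$, the spectrum of the solution, and the sequence $\varphi$. A family of radii indexed by rank is enough to attain the optimal rate without knowing the norm.

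The result concerns oracle complexity. Its constants and logarithmic powers are large, and we have not tested the algorithm in training. Unlike Distance-Free Muon, it needs a noise bound and, for non-convex objectives, loss differences. The lower bound requires one matrix dimension to be polynomially large in $T$. Singular values are pooled across layers, so unequal layer weights in the norm are not learned.

## A Proofs for Norm-Free Muon

Translate so that $c=0$, and write $\Delta(x)=f(x)-f(x^\star)$. We have $\Lambda\ge2$, $|\mathbb D|\le\Lambda$, and $T\le2^{\Lambda-2}$. Let $\varrho$ be the largest value of $R_j\sqrt{k_j}$ among the initial candidates, or zero if there are none. By (4), (5), and (8),

$$\lambda\ge2^{10}\Lambda^4T^2\mathfrak R_T\ge2^{10}\Lambda^4L\Gamma_T,\qquad \sigma\varrho\le\frac{\lambda}{32T^{3/2}}.\tag{9}$$

We use the following result of Ball, Carlen, and Lieb (1994). With respect to $\|\cdot\|_{S_p}$, the function $\frac12\|\cdot\|_{S_p}^2$ is $(p-1)$-strongly convex for $1<p\le2$ and $(p-1)$-smooth for $2\le p<\infty$.

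### A.1 Basic inequalities

**Lemma A.1 (Dyadic comparison).** *Inequality (7) holds.*

*Proof.* Let $b\in\mathbb D$. If $b\le k$, take $q=\min\{T,k/b\}$ in (2). Since $D_k\le D_{qb}$, we get $D_k\varphi(b)\le\sqrt{\Gamma_T/q}$. If $b>k$, then $D_k\varphi(b)\le(b/k)D_k\varphi(k)\le(b/k)\sqrt{\Gamma_T}$. In both cases,

$$D_k\varphi(b)\le\sqrt{\Gamma_T}\big(T^{-1/2}+\sqrt{b/k}+b/k\big).$$

We also have $s_b(\delta)\le2$, $\sqrt b\,s_b(\delta)\le\|\delta\|_F$, and $b\,s_b(\delta)\le\|\delta\|_{S_1}$. Substitution into (3) gives

$$D_k\|\delta\|\le\Lambda\sqrt{\Gamma_T}\Big(\frac2{\sqrt T}+\frac{\|\delta\|_F}{\sqrt k}+\frac{\|\delta\|_{S_1}}k\Big).$$

Square and apply Cauchy–Schwarz. **Q.E.D.**

Let $-\Psi_j(m)$ be the minimum value in (6). Then $\Psi_j\ge0$ and $\Psi_j(0)=0$.

**Lemma A.2 (Regularized directions).** *For every $S\in\mathcal B_{k_j}$,*

$$\Psi_j(m)+R_j\langle m,S\rangle\ge-3\Lambda\lambda.\tag{10}$$

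*In every round,*

$$\Psi_j(m^+)-\Psi_j(m)\le-aR_j\langle G,S_j(m)+\delta_j\rangle-\tfrac\lambda2|\delta_j|_{k_j}^2.\tag{11}$$

*Proof.* On $\mathcal B_k$ we have $\psi_k\le\frac12+2\Lambda\le3\Lambda$, which proves (10).

Since $\|S\|_{S_1}\le n^{1/(\Lambda+1)}\|S\|_{S_p}\le2\|S\|_{S_p}$, the function $\psi_k$ is $1$-strongly convex with respect to $|\cdot|_k$. With $S^+=S_j(m^+)$, optimality of $S_j(m)$ therefore gives

$$R_j\langle m,S^+\rangle+\lambda\psi_{k_j}(S^+)\ge-\Psi_j(m)+\tfrac\lambda2|\delta_j|_{k_j}^2.$$

The left side equals $-\Psi_j(m^+)-aR_j\langle G,S^+\rangle$. **Q.E.D.**

**Lemma A.3 (Pathwise bounds).** *In every round,*

$$(1-v)\sqrt W\le a\le\sqrt W\le T,\qquad \|z\|_F\le N\varrho,$$

$$\|z-x\|_F\le8\Lambda^3\varrho,\qquad L\|z-x\|^2\le2^{8\Lambda}\lambda/T.$$

*Proof.* The bounds on $a$ follow from $0\le\beta\le v$. They imply that $\sqrt W$ grows by at most $1/4$ per round. Each $S\in\mathcal B_k$ has $\|S\|_F\le\sqrt k$, which gives the bound on $z$ and

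$$\|u_j\|_F\le2N\varrho\,a/W^+\le4N\varrho\ln(W^+/W).$$

The point $y$ is a convex combination of $x$ and $z$. By induction, $\|x\|_F\le N\varrho(1+4\ln W)$. Thus $\|z-x\|_F\le N\varrho(2+8\ln T)\le8\Lambda^3\varrho$.

Finally, $\varrho\le r_+\sqrt n$ gives $\|z-x\|\le8\Lambda^3\varphi(1)nr_+$. By (9), $L\varphi(1)^2r_-^2\le L\Gamma_T\le\lambda$. Hence

$$L\|z-x\|^2\le64\Lambda^6(nr_+/r_-)^2\lambda\le4\Lambda^64^\Lambda\lambda/T^2\le2^{8\Lambda}\lambda/T,$$

using $\Lambda\le2^{\Lambda-1}$. **Q.E.D.**

**Accuracy of the medians.** Let $\mathcal G$ be the event that every median $\widehat P(y,u)$ or $\widehat Q(y,u)$ lies within $2\sigma\|u\|_F$ of the conditional mean of its samples. By the Chebyshev and Hoeffding inequalities, one median fails with conditional probability at most $e^{-4\Lambda}$. There are at most $10\Lambda^2T$ medians, so $\Pr(\mathcal G)\ge0.98$.

By (9) and $a\le T$,

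$$2\sigma\|u_j\|_F\le\frac{N\lambda}{32W^+}\cdot\frac{2|\delta_j|_{k_j}}{\sqrt T}\le\tau_j.$$

On $\mathcal G$, smoothness therefore gives

$$\begin{gathered}f(y+u_j)-f(y)-\tau_j\le\widehat P_j\le\langle\nabla f(y),u_j\rangle+L\|u_j\|^2+\tau_j,\\ |\widehat Q_j-\langle\nabla f(y),u_j\rangle|\le\tau_j.\end{gathered}\tag{12}$$

### A.2 The comparison point

Write $x^\star=\sum_{k\in\mathbb D}X_k$, where $X_k$ contains the SVD terms with indices in $[k,2k)$. Call $k$ *essential* if $LD_k^2\varphi(k)^2>\mathfrak R_T$. Let $\bar x$ be the sum of the essential blocks.

**Lemma A.4 (Approximate star inequality).** *For every $y$,*

$$\langle\nabla f(y),y-\bar x\rangle\ge\tfrac12\Delta(y)-\Lambda^2\mathfrak R_T.$$

*Proof.* Each omitted block has norm at most $D_k\varphi(k)\le\sqrt{\mathfrak R_T/L}$. Thus $L\|\bar x-x^\star\|^2\le\Lambda^2\mathfrak R_T$. Star-convexity and Young's inequality give

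$$\langle\nabla f(y),y-\bar x\rangle\ge\Delta(y)-\frac{\|\nabla f(y)\|_*^2}{4L}-L\|\bar x-x^\star\|^2.$$

Minimizing the smoothness upper model at $y$ shows that $\|\nabla f(y)\|_*^2\le2L\Delta(y)$. **Q.E.D.**

**Lemma A.5 (Survival).** *For each essential $k$, there is a candidate $j=(k,R)$ with $D_k\le R<2D_k$. On $\mathcal G$, it is never deleted.*

*Proof.* If $D_k\le D_1/(nT)$, then $LD_k^2\varphi(k)^2\le LD_1^2\varphi(1)^2/T^2\le\mathfrak R_T$. An essential $k$ therefore has $r_-/(nT)<D_k\le r_+$, and the grid in (5) contains a suitable $R$.

By (2), an essential $k$ also satisfies $\sigma D_k\sqrt{k/T}\le\mathfrak R_T$. Hence $\sigma R\sqrt k\le2\sqrt T\,\mathfrak R_T\le\lambda/(32T^{3/2})$, so $(k,R)$ is a candidate.

Using $a^2\le W^+$, (7), and (9),

$$L\|u_j\|^2\le\frac{4LN^2D_k^2\|\delta_j\|^2}{W^+}\le\frac N{W^+}\cdot24\Lambda^4L\Gamma_T\Big(|\delta_j|_k^2+\frac1T\Big)\le\tau_j.$$

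Now (12) gives $\widehat P_j-\widehat Q_j\le3\tau_j$. **Q.E.D.**

For these candidates, $X_k/R\in\mathcal B_k$. In particular, $\|\bar x\|_F\le\Lambda\varrho$. Define the potential

$$\mathcal L=W\Delta(x)+\sum_{j\in\mathcal A}\Psi_j(m)+\langle m,\bar x\rangle.$$

By (3) and (9), its initial value satisfies

$$\mathcal L_0=\Delta(0)\le\tfrac L2\|x^\star\|^2\le\Lambda^2L\Gamma_T\le\lambda.\tag{13}$$

Apply (10) to the candidates of Lemma A.5 and use $\Psi_j\ge0$ for the others. On $\mathcal G$, this gives at all times

$$\mathcal L\ge W\Delta(x)-3N\lambda.\tag{14}$$

### A.3 Randomized bisection

**Lemma A.6 (Coupling inequality).** *Let $\nu_t$ be the number of forced bisection steps in round $t$. There is a random variable $M_t$, determined before $G$ is drawn, whose conditional mean at the start of the round is zero and which satisfies $\mathbb EM_t^2\le72\Lambda\kappa^2$. On $\mathcal G$,*

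$$W\big(f(y)-f(x)\big)\le a\langle\nabla f(y),z-y\rangle-M_t-\kappa\nu_t+\lambda/T.\tag{15}$$

*Proof.* Put

$$\phi(v)=f\big(x+v(z-x)/\sqrt W\big)-f(x),\qquad H(v)=W(1-v)\phi(v).$$

Since $z-y=(1-\beta)(z-x)$, the returned value of $v$ satisfies

$$H'(v)=a\langle\nabla f(y),z-y\rangle-W\big(f(y)-f(x)\big).$$

We track the secant slope of $H$ over $I$. It starts at zero because $H(0)=H(1)=0$. Keeping the right or left half of $[v-w,v+w]$ changes it by $+\chi$ or $-\chi$, respectively, where

$$\chi=\frac{H(v+w)+H(v-w)-2H(v)}{2w}.$$

This is exactly $\widehat\chi$ with the medians replaced by true differences. On $\mathcal G$, Lemma A.3 and (9) give

$$|\widehat\chi-\chi|\le2\sigma\sqrt W\,\|z-x\|_F\le16T\Lambda^3\sigma\varrho\le\kappa.$$

A forced step therefore raises the slope by at least $\kappa$. An unforced step changes it by $\omega\chi$, with $|\chi|\le3\kappa$.

Define $M_t$ on every sample path as the sum of $\omega\chi$ over the unforced steps with $|\chi|\le3\kappa$. Each coin is independent of the quantities that multiply it. This proves the moment claims. On $\mathcal G$, the final slope is at least $M_t+\kappa\nu_t$.

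On the final interval, write $\phi(v\pm w)=\phi(v)\pm w\phi'(v)+e_\pm$. Smoothness gives $W|e_\pm|\le w^2L\|z-x\|^2/2$. The slope minus $H'(v)$ equals

$$\frac{W}{2w}\big[(1-v-w)e_+-(1-v+w)e_-\big].$$

Its absolute value is at most $wL\|z-x\|^2$. Since $w\le2^{-8\Lambda}$, Lemma A.3 bounds this by $\lambda/T$. **Q.E.D.**

### A.4 One-step inequality

For every round, including discarded ones, let

$$\zeta_t=G-\nabla f(y),\qquad Y_t=M_t+a\langle\zeta_t,z-\bar x\rangle.$$

The sequence $(Y_t)$ consists of martingale differences, and the two summands of $Y_t$ are uncorrelated. Since $\|z-\bar x\|_F\le2N\varrho$,

$$\mathbb EY_t^2\le72\Lambda\kappa^2+4N^2T^2\sigma^2\varrho^2\le73\Lambda^7\lambda^2/T.\tag{16}$$

**Lemma A.7 (Change of potential).** *A discarded round does not increase $\mathcal L$. On $\mathcal G$, a kept round satisfies*

$$\mathcal L^+-\mathcal L\le-Y_t-\kappa\nu_t+\frac{N\lambda}T+\frac{NT^2\varrho^2}\lambda\|\zeta_t\|_F^2.$$

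*Proof.* A discarded round only removes nonnegative terms from $\mathcal L$.

In a kept round, let $x^+$ be the new iterate. By (12) and $|\mathcal A|\le N$,

$$f(x^+)-f(y)\le\min\Big\{0,\min_{j\in\mathcal A}(\widehat P_j+\tau_j)\Big\}\le\frac1N\sum_{j\in\mathcal A}(\widehat P_j+\tau_j).$$

Every active candidate passed its test, so $\widehat P_j+\tau_j\le\langle\nabla f(y),u_j\rangle+5\tau_j$. Multiply by $W^+$ and add (11) over $j\in\mathcal A$. The noise terms that remain satisfy

$$aR_j|\langle\zeta_t,\delta_j\rangle|\le\frac\lambda4|\delta_j|_{k_j}^2+\frac{T^2\varrho^2}\lambda\|\zeta_t\|_F^2.$$

Because $\frac5{32}+\frac14\le\frac12$, the terms in $|\delta_j|_{k_j}^2$ have a nonpositive total coefficient. Thus

$$\begin{aligned}&W^+\big(f(x^+)-f(y)\big)+\sum_{j\in\mathcal A}\big(\Psi_j(m^+)-\Psi_j(m)\big)\\&\qquad\le-a\langle G,z\rangle+\frac{5N\lambda}{32T}+\frac{NT^2\varrho^2}\lambda\|\zeta_t\|_F^2.\end{aligned}$$

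Next combine (15) with Lemma A.4. Since $W^+=W+a/2$ and $a\Lambda^2\mathfrak R_T\le\lambda/T$,

$$W^+\Delta(y)-W\Delta(x)\le a\langle\nabla f(y),z-\bar x\rangle-M_t-\kappa\nu_t+2\lambda/T.$$

Add the last two displays and the identity $\langle m^+-m,\bar x\rangle=a\langle G,\bar x\rangle$. The claim follows from $2+5N/32\le N$. **Q.E.D.**

### A.5 Proof of Theorem 3.1

Each discarded round deletes a candidate, so there are at most $N$ such rounds. By Cauchy–Schwarz, the sum of $-Y_t$ over kept rounds is at most $|\sum_tY_t|+\Lambda(\sum_tY_t^2)^{1/2}$. Sum Lemma A.7 and apply (13) and (14). On $\mathcal G$, the final state satisfies

$$W\Delta(x)+\kappa\sum_{t\text{ kept}}\nu_t\le Z,\tag{17}$$

where

$$Z=5N\lambda+\frac{NT^2\varrho^2}\lambda\sum_{t=1}^T\|\zeta_t\|_F^2+\Big|\sum_{t=1}^TY_t\Big|+\Lambda\Big(\sum_{t=1}^TY_t^2\Big)^{1/2}.$$

By (9) and (16), $\mathbb EZ\le6N\lambda+(1+\Lambda)\sqrt{73}\,\Lambda^{7/2}\lambda\le20\Lambda^5\lambda$. Markov's inequality gives $Z\le200\Lambda^5\lambda$ with probability at least $0.9$.

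It remains to bound $W$ from below. With probability at least $1-e^{-T/32}$, the first bisection coin equals $-1$ in at least $3T/8$ rounds. This event, $\mathcal G$, and the bound on $Z$ hold together with probability at least $3/4$.

On their intersection, (17) shows that at most $200\Lambda^2\sqrt T$ kept rounds contain a forced step. Together with the discarded rounds, these number at most $T/8$, by (8). At least $T/4$ kept rounds therefore have $v\le1/2$.

In each such round, $W^+\ge W+\sqrt W/4$, and hence $\sqrt{W^+}\ge\sqrt W+1/9$. The final weight is at least $(T/36)^2$. Therefore

$$\Delta(x)\le\frac{36^2\cdot200\,\Lambda^5\lambda}{T^2}\le\varepsilon.$$

For the convex variant, convexity gives $H'(1/2)\ge0$, so (15) holds with $M_t=\nu_t=0$. The replacement probe has variance at most $\sigma^2\|u\|_F^2$. Its mean lies between $f(y+u)-f(y)$ and $\langle\nabla f(y),u\rangle+L\|u\|^2$, so (12) holds. Every kept round has $v=1/2$, and the rest of the proof is unchanged. **Q.E.D.**

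### A.6 Proof of Corollary 3.2

If $\nabla f(c)=0$, then $c$ is optimal. Otherwise put $\bar\varepsilon=r_+\|\nabla f(c)\|_{S_1}$. Star-convexity gives $\Delta(c)\le\bar\varepsilon$. Moreover,

$$\|\nabla f(c)\|_{S_1}\le n\varphi(1)\|\nabla f(c)\|_*\le n^2\varphi(1)^2LD_1,$$

so $\bar\varepsilon\le(nT)^2(r_+/r_-)\mathfrak R_T\le4^\Lambda\mathfrak R_T$.

Run Algorithm 1 with $\varepsilon=2^{-i}\bar\varepsilon$ for $i=0,\dots,2\Lambda$. Use exact probes to select the best point among $c$ and the outputs. If $\bar\varepsilon\le C\Lambda^9\mathfrak R_T$, then $c$ suffices. Otherwise one trial accuracy lies between $C\Lambda^9\mathfrak R_T$ and twice that value, and Theorem 3.1 applies. **Q.E.D.**

## B Proofs for the Lower Bound

Again take $c=0$. We treat the two terms of (2) separately. The instance for the larger term proves Theorem 4.1.

### B.1 A hard function on a product of Euclidean spaces

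**Lemma B.1.** *Let $q\le T$ and $K=2T+1$. For some $h\le2^{13}K^6$, equip $\mathcal Y=(\mathbb R^h)^q$ with the norm $|y|=\max_{j\le q}\|y_j\|_2$. For every randomized algorithm that evaluates values and gradients at $2T$ points, there is a convex $1$-smooth function on $\mathcal Y$ with a minimizer in the unit ball on which, with probability at least $1/2$, the error is at least*

$$\frac{q}{1280\,(2+\log_2q)\,K^2}.$$

*Proof.* Set

$$\ell=\lceil K/q\rceil,\qquad\theta=\ell^{-1/2},\qquad\eta=\frac\theta{4K},\qquad\mu=\frac\eta{20},\qquad h_0=2^{13}K^5,\qquad h=\ell h_0.$$

Split each factor of $\mathcal Y$ into $\ell$ coordinate subspaces of dimension $h_0$. Choose $K$ of these subspaces, and draw an independent uniform unit vector $v_i$ in the $i$th. For $t\le K$, define

$$\phi_t(y)=\max\Big\{-\theta,\ \ 2|y|-2-\theta,\ \ \max_{i\le t}\big(\langle v_i,y\rangle-i\eta\big)\Big\}.$$

These functions are convex and $2$-Lipschitz. The point $y^\star=-\theta\sum_iv_i$ satisfies $|y^\star|\le1$ and minimizes $\phi_K$, with value $-\theta$.

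*Smoothing.* Let $\pi=2+\log_2q$ and $\|w\|_\pi=(\sum_j\|w_j\|_2^\pi)^{1/\pi}$. Then $|w|\le\|w\|_\pi\le2|w|$. Put

$$\widetilde\phi_t(y)=\min_w\Big\{\phi_t(y+w)+\frac{\|w\|_\pi^2}{2\mu}\Big\}.$$

Every minimizing $w$ has $|w|\le4\mu$. Also $\phi_t-2\mu\le\widetilde\phi_t\le\phi_t$, and $y^\star$ minimizes $\widetilde\phi_K$ with value $-\theta$.

The norm $\|\cdot\|_\pi$ is a Schatten norm restricted to block-diagonal matrices with one-column blocks. By the Ball–Carlen–Lieb inequality, $\widetilde\phi_t$ has at every point a quadratic upper model with constant $4\pi/\mu$ in $|\cdot|$. Since it is convex, it is smooth with this constant, which equals $320\pi K/\theta$.

*Indistinguishability.* Simulate the algorithm by answering its $t$th point $y^t$ with $\widetilde\phi_t$, and call its output $y^K$. For $i\ge t$, the vector $v_i$ is independent of $y^t$. Consider the event

$$|\langle v_i,y^t\rangle|\le\frac\eta{16}|y^t|\qquad\text{for all }t\le i\le K.$$

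By Chebyshev's inequality, it fails with probability at most $256K^2/(\eta^2h_0)\le1/2$.

On this event, $\phi_t=\phi_K$ on the ball of radius $5\mu=\eta/4$ about $y^t$. Indeed, if $|y^t|\le4$, then $|\langle v_i,y\rangle|\le\eta/2$ on that ball for all $i\ge t$. The $t$th linear piece then dominates all later pieces. If $|y^t|>4$, the term $2|y|-2-\theta$ dominates every linear piece on the ball.

It follows that $\widetilde\phi_t=\widetilde\phi_K$ near $y^t$, so the simulation agrees with the true run on $\widetilde\phi_K$. In either case the output satisfies

$$\widetilde\phi_K(y^K)\ge-K\eta-\eta/4-2\mu\ge-\theta/2.$$

Its gap is thus at least $\theta/2$. By averaging, some fixed choice of $(v_i)$ produces this gap with probability at least $1/2$. Divide the function by $320\pi K/\theta$ and use $\theta^2\ge q/(2K)$. **Q.E.D.**

### B.2 Embedding into the given norm

We use Dvoretzky's theorem for the spectral norm (Figiel, Lindenstrauss, and Milman, 1977). There are universal constants $c_0>0$ and $C_0\ge1$ such that, whenever $h\le c_0b$, the space $\mathbb R^{b\times b}$ has an $h$-dimensional subspace on which $\|X\|_{\rm op}\le C_0\|X\|_F/\sqrt b$.

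Let $(q,b)$ attain the maximum defining $\Gamma_T$, and take $h$ from Lemma B.1. There is a linear map $J:\mathbb R^h\to\mathbb R^{b'\times b}$ with

$$\|Jv\|_F^2=b\|v\|_2^2,\qquad\|Jv\|_{\rm op}\le C_0\|v\|_2,\qquad qb'\le d.$$

If $h\le c_0b$, use the subspace above with $b'=b$. Otherwise take $Jv=v\otimes I_b$. In the second case, $qb'\le Th^2/c_0\le C_1T^{13}$ for a universal $C_1$.

Let $\mathcal Jy\in\mathbb R^{d\times n}$ have diagonal blocks $Jy_1,\dots,Jy_q$ and zeros elsewhere. Put $A=\mathcal J^*/b$, so that $A\mathcal J$ is the identity. If $v$ is a unit vector in one factor of $\mathcal Y$, then $\mathcal Jv$ has rank at most $b$. Von Neumann's inequality and (3) give

$$\langle v,Ax\rangle\le\frac{C_0}b\sum_{i\le b}s_i(x)\le\frac{C_0\|x\|}{\varphi(b)}.$$

Hence $|Ax|\le C_0\|x\|/\varphi(b)$.

For a function $\phi$ as in Lemma B.1, set $r=D_{qb}/C_0$ and

$$f(x)=\frac{Lr^2\varphi(b)^2}{C_0^2}\,\phi(Ax/r).$$

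This function is convex and $L$-smooth. Its minimizer $r\mathcal Jy^\star$ has rank at most $qb$ and spectral norm at most $D_{qb}$, so it respects the profile. With a noiseless oracle, $T$ calls to $f$ can be simulated by evaluating $\phi$ at $2T$ points. Lemma B.1 then gives, with probability at least $1/2$, an error of at least

$$\frac{L\,qD_{qb}^2\varphi(b)^2}{1280\,C_0^4(2+\log_2T)(2T+1)^2}.$$

This is at least a universal multiple of $L\Gamma_T/(T^2\log(2T))$.

### B.3 The noise term

Let $k$ attain the second maximum in (2), and let $2\gamma$ be its value. We may assume $\gamma>0$. Fix a rank-$k$ matrix $E$ whose nonzero singular values equal one, and put $e(x)=\langle E,x\rangle/(kD_k)$. By (3), $|e(x)|\le\|x\|/(D_k\varphi(k))$. Consider

$$F(x;\xi)=\frac\gamma2e(x)^2-\xi\,e(x),\qquad\xi\sim\mathcal N\big(\pm\gamma,\ \sigma^2kD_k^2\big).$$

For either sign, the expected loss is convex and $L$-smooth, with minimizer $\pm D_kE$. The gradient variance is $\sigma^2$, and the objective gap is $\frac\gamma2(e(x)\mp1)^2$.

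An output with gap below $\gamma/2$ identifies the sign. Even with all $T$ samples revealed, every test errs for one of the two signs with probability at least

$$\Phi\Big(-\frac{\gamma\sqrt T}{\sigma D_k\sqrt k}\Big)\ge\Phi(-1/2)>0.3,$$

where $\Phi$ is the standard normal distribution function. This completes the proof of Theorem 4.1. **Q.E.D.**

### B.4 Proof of Corollary 4.2

The lower bound is Theorem 4.1. For the upper bound, take $r_-=r_+=D_1$. A budget of $T$ calls permits $T'\le T$ rounds, where $T/T'$ is polylogarithmic in $2nT$. Definition (2) gives $\mathfrak R_{T'}\le(T/T')^2\mathfrak R_T$, and we apply Theorem 3.1 with horizon $T'$.

If the budget is too small for the first condition in (8), then $T$ is itself polylogarithmic. In that case return $c$. By (3), its error is at most $|\mathbb D|^2L\Gamma_T\le|\mathbb D|^2T^2\mathfrak R_T$. **Q.E.D.**
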